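# A Sharp Lower Bound for Replacing an Infinite Family of Nonexpansive Mappings by a Single Mapping in Hilbert Spaces of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

We study how well one nonexpansive mapping can replace an infinite family, as the $W$-mapping does in viscosity methods. On every closed convex set with nonempty interior in a Hilbert space of dimension at least three, we construct a family with a common fixed point and the following property. If the displacement of a nonexpansive mapping is at most $L$ times the supremum of the residuals of the family, then the weights with which it controls these residuals, in the standard scale-invariant estimate, have sum at most $L$. Convex combinations attain this bound for $L\le1$, and $W$-mappings with parameters at most $\eta<1$ attain it within the factor $(1+\eta)/(1-\eta)$. No summability is required on the real line, or for proximal and affine mappings of the whole space.

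## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. We write $P_C$ for the metric projection onto $C$ and $F(T)$ for the fixed point set of $T$. For $A:C\to H$, the set $\mathrm{VI}(C,A)$ consists of those $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$.

We use the following terminology.

(a) $M:C\to H$ is *monotone* if $\langle Mx-My,x-y\rangle\ge0$ for all $x,y\in C$. It is *$\alpha$-inverse-strongly monotone*, with $\alpha>0$, if this inner product is at least $\alpha\|Mx-My\|^2$.

(b) A mapping $T$ defined on $Z\subset H$ is *nonexpansive* if $\|Tz-Tz'\|\le\|z-z'\|$ on $Z$. In terms of the *displacements* $v=z-Tz$ and $v'=z'-Tz'$, this reads
$$2\langle v-v',z-z'\rangle\ge\|v-v'\|^2,\qquad z,z'\in Z. \tag{1.1}$$
In particular, $I-T$ is monotone.

(c) The *proximal mapping* of a proper lower semicontinuous convex function $g$ sends $x$ to the minimizer $v$ of $g+\frac12\|\cdot-x\|^2$. Equivalently, $x-v\in\partial g(v)$. Proximal mappings are nonexpansive.

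(d) A *gauge* is a function $\Phi$ from the bounded nonnegative sequences to $[0,\infty]$ which is nondecreasing in the coordinatewise order, with $\Phi(0)=0$ and $\Phi(ct)=c\Phi(t)$ for $c>0$. The main example is $\Phi(t)=L\sup_kt_k$.

Let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$ with $F=\bigcap_kF(T_k)\ne\emptyset$. Put
$$\rho_k(x)=\|x-T_kx\|,\qquad \rho(x)=\sup_k\rho_k(x),\qquad d(x)=\operatorname{dist}(x,F).$$
Then $\rho\le2d$, and $\rho$ is $2$-Lipschitz.

Bruck [1] showed that $F$ is the fixed point set of any convex combination of the $T_k$ with positive coefficients. Shimoji and Takahashi [2] reached the same conclusion for the limit $W$ of the mappings $W_n=U_{n,1}$, where
$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I,\qquad 0<\gamma_k\le\eta<1. \tag{1.2}$$

Cheng and Zhang [3] combined (1.2) with the methods of Takahashi and Toyoda [4] and of Marino and Xu [5]. They considered the process
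$$\begin{aligned}y_n&=\beta_n\gamma f(x_n)+(I-\beta_nB)W_nP_C(I-r_nA)x_n,\\ x_{n+1}&=\alpha_nx_n+(1-\alpha_n)P_Cy_n,\end{aligned} \tag{1.3}$$
where $f$ is a contraction, $B$ is strongly positive, and $A$ is inverse-strongly monotone. Under conditions on the parameters, they obtained strong convergence to a point of $F\cap\mathrm{VI}(C,A)$, provided that this set is nonempty. Their argument first shows that the displacement of $W$ tends to zero along an auxiliary sequence, and then returns to the family through $F(W)=F$.

The quality of such a reduction to one mapping $V$ is measured by two estimates for $M=I-V$:
$$\|Mx\|\le\Phi\big(\rho_1(x),\rho_2(x),\dots\big),\qquad x\in C, \tag{1.4}$$
$$w_k\,\rho_k(x)^2\le2\,d(x)\,\|Mx\|,\qquad x\in C,\ k\ge1. \tag{1.5}$$
The first says that approximate common fixed points are approximately fixed by $V$. It holds with $\Phi=L\sup$, for some $L$, for every finite string of compositions and convex combinations of $I$ and the $T_k$. The second, with *weights* $w_k\ge0$, is the quantitative form of the inclusion $F(V)\subset F(T_k)$.

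Estimates of the type (1.5) were proved for convex combinations by Cegielski and Zalas [6]. Cegielski, Reich, and Zalas [7] recall them in a study of the regularity of convex combinations and products. Recently, Sulaver [8] obtained such estimates for $W_n$ while allowing $\gamma_k\to1$. In all these estimates the weights are summable, and under (1.2) they decay geometrically.

One may suspect that this loss comes from using a fixed formula. If (1.4) is dropped, $V=P_F$ has all weights equal to $1/2$. If nonexpansiveness is dropped, then for a finite family the mapping $x\mapsto\frac12(x+T_{k(x)}x)$, where $k(x)$ indexes a largest residual, has $L=1/2$ and all weights equal to $1/2$. This leads to the following question. Can a nonexpansive $V$, designed with complete knowledge of the family, do better than a convex combination?

In this paper, we show that in general it cannot, provided that $\dim H\ge3$ and $C$ has nonempty interior. For one particular family, every monotone $M$ satisfying (1.4) and (1.5) obeys
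$$\sum_kw_kt_k\le\Phi(t)\qquad\text{for every bounded sequence } t\ge0. \tag{1.6}$$
In particular, $\sum_kw_k\le L$ when $\Phi=L\sup$. To our knowledge, this is the first such restriction that applies to all nonexpansive mappings rather than to a specified construction.

Two ideas in the proof come from elsewhere. Prescribing an operator on a small set and then extending it is standard in worst-case analysis; see [9]. Identity (1.9) below plays the part of an equilibrium stress obstructing an expansive motion of a linkage, as in [10].

The following lemmas will be used.

**Lemma 1.1** (see [2]). *Under (1.2), the limit $Wx=\lim_nW_nx$ exists for every $x\in C$, and $F(W)=F$.*

**Lemma 1.2** (see [11, 12]). *A nonexpansive mapping from a nonempty subset of $H$ into $H$ has a nonexpansive extension to $H$. Hence, after composition with $P_C$, a nonexpansive mapping from a subset of $C$ into $C$ extends to a nonexpansive self-mapping of $C$.*

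The next lemma records the known positive estimates with the constants that we need.

**Lemma 1.3** (compare [6–8]).

(i) *If $w_k\ge0$ and $\sum_kw_k\le1$, then $V=I-\sum_kw_k(I-T_k)$ is a nonexpansive self-mapping of $C$. The mapping $M=I-V$ satisfies (1.5) and $\|Mx\|\le\sum_kw_k\rho_k(x)$.*

(ii) *Put $\pi_k=\gamma_1\cdots\gamma_k$. Then $\|x-W_nx\|$ and $\|x-Wx\|$ are at most $\sum_k\pi_k\rho_k(x)$, and $M=I-W$ satisfies (1.5) with $w_k=\frac{1-\eta}{1+\eta}\pi_k$.*

*Proof.* Let $p=P_Fx$. In (i), $V$ is a convex combination of $I$ and the $T_k$, and (1.1) gives
$$2d(x)\|Mx\|\ge2\langle Mx,x-p\rangle\ge\sum_kw_k\rho_k(x)^2.$$

In (ii), the upper bound follows by iterating
$$\|U_{n,k}x-x\|\le\gamma_k\big(\rho_k(x)+\|U_{n,k+1}x-x\|\big).$$
For the weights we follow [8, Theorem 3.1]. Put $h_k=T_kU_{n,k+1}x-x$ for $k\le n$, put $h_{n+1}=0$, and let $\Delta_k=\|x-p\|^2-\|U_{n,k}x-p\|^2$. Then $\Delta_k\ge\gamma_k\Delta_{k+1}+\gamma_k(1-\gamma_k)\|h_k\|^2$, so
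$$(1-\eta)\sum_{k\le n}\pi_k\|h_k\|^2\le\Delta_1\le2d(x)\|x-W_nx\|.$$
For $k\le n$ we also have $\rho_k(x)\le\|h_k\|+\gamma_{k+1}\|h_{k+1}\|$. The Cauchy–Schwarz inequality yields
$$\pi_k\rho_k(x)^2\le(1+\eta)\big(\pi_k\|h_k\|^2+\pi_{k+1}\|h_{k+1}\|^2\big).$$
Combine the two displays and let $n\to\infty$. ∎

The last lemma is the planar core of our construction. The $j$th field in it is close to an infinitesimal rotation on the first $j$ points of a chain, and vanishes beyond the point $y_j$.

**Lemma 1.4.** *Let $e_1,e_2$ be orthonormal, $m\ge1$, $\lambda\ge3$, and $\sigma>0$. Define*
$$y_0=e_1,\qquad y_1=e_1+\sigma e_2,\qquad y_{l+1}=\lambda y_l-y_{l-1}\quad(1\le l\le m). \tag{1.7}$$
*No two of these vectors are parallel. There are vectors $v_{jl}\in\operatorname{span}\{e_1,e_2\}$, for $1\le j\le m$ and $0\le l\le m+1$, such that:*

(a) *$v_{jl}=0$ for $l>j$, and $\|v_{j0}\|\le1+\sigma$;*

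(b) *for $l\le j$, the vector $v_{jl}$ is nonzero and makes an angle at most $3\sigma$ with $-e_2$;*

(c) *$\langle v_{jl},y_l\rangle>0$ for $l<j$, and $\langle v_{jj},y_j\rangle=\sigma/\lambda$;*

(d) *$\langle v_{jl}-v_{jl'},y_l-y_{l'}\rangle>0$ whenever $l<l'$ and $l\le j$.*

*Proof.* Let $R$ be the rotation of the plane with $Re_1=-e_2$ and $Re_2=e_1$. Put $E_0=0$, $E_1=1$, and $E_{n+1}=\lambda E_n-E_{n-1}$. By induction, $E_n\ge2E_{n-1}$ and $E_n>0$ for $n\ge1$, and
$$y_l=(E_l-E_{l-1})e_1+\sigma E_le_2\qquad(l\ge1).$$
So every $y_l$ makes an angle at most $2\sigma$ with $e_1$.

Since $R$ is skew, (1.7) shows that $\langle Ry_{l+1},y_l\rangle$ does not depend on $l$. Its value is $\sigma$. Using the recurrence in $l'$, we obtain
$$\langle Ry_{l'},y_l\rangle=-\langle Ry_l,y_{l'}\rangle=\sigma E_{l'-l}\qquad(l\le l'). \tag{1.8}$$
In particular, no two of the $y_l$ are parallel.

For $0<\tau\le\sigma$, define
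$$v_{jl}=Ry_l+\tau y_l\ \ (l<j),\qquad v_{jj}=\lambda^{-1}Ry_{j+1},\qquad v_{jl}=0\ \ (l>j).$$
Properties (a), (b), and (c) follow at once. If $l<l'<j$, the inner product in (d) is $\tau\|y_l-y_{l'}\|^2>0$. In the remaining cases, (1.8) shows that its value at $\tau=0$ is
$$\begin{cases}\sigma E_{l'-l}, & l<j<l',\\[2pt] \frac\sigma\lambda(1+E_{l'-j-1}), & l=j<l',\\[2pt] \sigma E_{j-l}+\frac\sigma\lambda(1-E_{j-l+1})=\frac\sigma\lambda(1+E_{j-l-1}), & l<j=l'.\end{cases}$$
These finitely many numbers are positive, so (d) holds for small $\tau$. ∎

We also note that, for any $g_0,\dots,g_{m+1}\in H$ with $g_{m+1}=0$, summation by parts and (1.7) give
$$\sum_{l=0}^m\langle g_{l+1}-g_l,\,y_{l+1}-y_l\rangle=-\sigma\langle g_0,e_2\rangle-(\lambda-2)\sum_{j=1}^m\langle g_j,y_j\rangle. \tag{1.9}$$

## 2. Main Results

**Theorem 2.1.** *Let $\dim H\ge3$ and let $C\subset H$ be closed and convex with nonempty interior. There is a sequence $\{T_k\}$ of nonexpansive self-mappings of $C$, whose common fixed point set $F$ has nonempty interior, with the following property.*

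*For every $\delta>0$ and every nonzero, finitely supported sequence $t$ of nonnegative rational numbers, there are points $u_k\in C\setminus F$, $k\in\operatorname{supp}t$, such that:*

(i) *$T_ku_k=2P_Fu_k-u_k$;*

(ii) *for every gauge $\Phi$ and every monotone $M:C\to H$ satisfying (1.4),*
$$\sum_{k\in\operatorname{supp}t}t_k\,\frac{\|Mu_k\|}{2d(u_k)}\le(1+\delta)\,\Phi(t). \tag{2.1}$$

*Consequently, if a monotone $M:C\to H$ satisfies both (1.4) and (1.5) for this family, then (1.6) holds.*

*Proof.* **First, we construct a block of data for one pair $(t,\delta)$.** Fix an orthonormal triple $e_1,e_2,e_3$ and a number $\omega>0$. Within the block, we rename the indices in the support of $t$ as $1,\dots,m$. Choose $\lambda\ge3$, $\theta\in(0,1)$, and $\sigma\in(0,\omega/3)$ so that
$$\frac{\lambda}{\lambda-2}\cdot\frac{1+2\sigma}{\theta^2}\le1+\delta. \tag{2.2}$$
Take $y_l$ and $v_{jl}$ from Lemma 1.4, and put $Y=\max_l\|y_l\|$ and $K=\max_{j,l}\|v_{jl}\|$. Choose $\mu\in(1,2)$ with $\mu\langle y_j,y_l\rangle<\|y_j\|\|y_l\|$ for all $j\ne l$. Then choose $\xi\in(0,\omega/2)$ with
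$$(2m\lambda+4)\,\xi KY\le\sigma^2. \tag{2.3}$$

We lift the chain to a very flat cone. Put
$$z_l=y_l-\xi\|y_l\|e_3\qquad(0\le l\le m+1),$$
and let $\nu_j$ be the unit vector in the direction of $e_3+\mu\xi y_j/\|y_j\|$, for $1\le j\le m$. The angle between $\nu_j$ and $e_3$ is at most $\omega$. The number $\langle\nu_j,z_l\rangle$ has the sign of $\mu\langle y_j,y_l\rangle-\|y_j\|\|y_l\|$. Hence
$$h_j:=\langle\nu_j,z_j\rangle>0,\qquad\langle\nu_j,z_l\rangle<0\quad(l\ne j). \tag{2.4}$$
Put $a_j=\theta\sigma/(\lambda h_j)$.

Since $v_{jl}\perp e_3$, parts (c) and (d) of Lemma 1.4 remain true with $z_l$ in place of $y_l$. Together with (2.4), this gives $\langle v_{jl}-a_j\nu_j,z_l\rangle>0$ for all $j,l$; for $l=j$ the value is $(1-\theta)\sigma/\lambda$.

We can therefore choose $s>0$ so small that $2s$ is less than each of the numbers $\xi Y$, $\|z_l\|$, and $(1-\theta)h_j$, and so that, for some $c_0>0$ and all $x\in H$ with $\|x\|\le2s$,
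$$\begin{aligned}\langle v_{jl}-a_j\nu_j,\,z_l-x\rangle&\ge c_0&&\text{for all }j,l,\\ \langle v_{jl},\,z_l-x\rangle&\ge c_0&&\text{for }l\le j.\end{aligned} \tag{2.5}$$

Let $Q$ be the closed ball of $H$ with center $0$ and radius $s$. For $\varepsilon>0$, put
$$u_j=\big(s+\tfrac12\varepsilon t_ja_j\big)\nu_j.$$
We take $\varepsilon$ small enough that, for every $j$,
$$\|u_j\|\le2s,\qquad 2s+\|z_j\|\sqrt{\varepsilon t_ja_j/s}\le(1-\theta)h_j. \tag{2.6}$$
Define $S_j$ on $Q\cup\{z_0,\dots,z_{m+1}\}\cup\{u_j\}$ by
$$S_jx=x\ \ (x\in Q),\qquad S_jz_l=z_l-\varepsilon t_jv_{jl},\qquad S_ju_j=u_j-\varepsilon t_ja_j\nu_j. \tag{2.7}$$
Thus $S_ju_j=2P_Qu_j-u_j$.

We check (1.1) for $S_j$. It is trivial when both displacements vanish. For the pair $u_j$ and $x\in Q$, it follows from $\langle\nu_j,u_j-x\rangle\ge\frac12\varepsilon t_ja_j$. For all other pairs, Lemma 1.4(d) and (2.5) show that the left side is at least a fixed positive multiple of $\varepsilon$, whereas the right side is $O(\varepsilon^2)$. So we may fix $\varepsilon$ such that every $S_j$ is nonexpansive.

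By construction, each nonzero displacement in (2.7) makes an angle at most $\omega$ with $-e_2$ or with $e_3$.

**Next, we prove the estimate within the block.** Let $\Phi$ be a gauge. Let $M$ be monotone on a set containing $Q$ and all $z_l$ and $u_j$, and suppose that
$$M=0\ \text{on }Q,\qquad\|Mz_l\|\le\Phi\big((\|z_l-S_jz_l\|)_j\big)\quad(0\le l\le m+1), \tag{2.8}$$
where the entries outside the support of $t$ are zero. We claim that
$$\sum_{j=1}^mt_jb_j\le(1+\delta)\Phi(t),\qquad\text{where }\ b_j=\frac{\|Mu_j\|}{2\operatorname{dist}(u_j,Q)}=\frac{\|Mu_j\|}{\varepsilon t_ja_j}. \tag{2.9}$$
We may assume that $\Phi(t)<\infty$. Put $g_l=Mz_l/\varepsilon$. By (2.8) and Lemma 1.4(a),
$$\|g_l\|\le K\Phi(t),\qquad\|g_0\|\le(1+\sigma)\Phi(t),\qquad g_{m+1}=0. \tag{2.10}$$

Suppose that $Mu_j\ne0$, and let $e=Mu_j/\|Mu_j\|$. Monotonicity at the points $u_j$ and $se\in Q$ gives $\langle e,u_j\rangle\ge s$. Hence
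$$\|e-\nu_j\|^2\le2-\frac{2s}{s+\frac12\varepsilon t_ja_j}\le\frac{\varepsilon t_ja_j}{s}.$$
It follows from (2.6) that $\langle e,z_j-u_j\rangle\ge\theta h_j$. Monotonicity at $z_j$ and $u_j$ now gives
$$\langle Mz_j,z_j-u_j\rangle\ge\langle Mu_j,z_j-u_j\rangle\ge\theta h_j\|Mu_j\|,$$
and this remains true when $Mu_j=0$. Divide by $\varepsilon$, and use $h_ja_j=\theta\sigma/\lambda$ and $\|y_j-(z_j-u_j)\|\le2\xi Y$. We obtain
$$\langle g_j,y_j\rangle\ge\frac{\theta^2\sigma}{\lambda}\,t_jb_j-2\xi KY\Phi(t). \tag{2.11}$$

On the other hand, $\langle g_{l+1}-g_l,z_{l+1}-z_l\rangle\ge0$ and $\|z_l-y_l\|\le\xi Y$. So each term on the left of (1.9) is at least $-4\xi KY\Phi(t)$. In view of (2.10), this yields
$$(\lambda-2)\sum_{j=1}^m\langle g_j,y_j\rangle\le\big[\sigma(1+\sigma)+4(m+1)\xi KY\big]\Phi(t). \tag{2.12}$$
Combining (2.11), (2.12), and (2.3), we find
$$\frac{(\lambda-2)\theta^2\sigma}{\lambda}\sum_{j=1}^mt_jb_j\le\big[\sigma(1+\sigma)+(2m\lambda+4)\xi KY\big]\Phi(t)\le\sigma(1+2\sigma)\Phi(t).$$
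By (2.2), this proves (2.9).

Translating and dilating the block preserves nonexpansiveness, the directions of the displacements, and the implication from (2.8) to the inequality in (2.9). The block can therefore be placed, together with its images under the $S_j$, inside any prescribed ball.

**Next, we join countably many blocks into one family.** After a translation and a dilation, we may assume that $C$ contains the ball with center $0$ and radius $2$. Fix a two-dimensional subspace $\Pi$ and a unit vector $e_*\perp\Pi$. Let $q_n$ be the point of the unit circle of $\Pi$ with polar angle $1/n$, and put
$$c_n=\inf_{n'\ne n}\big(1-\langle q_n,q_{n'}\rangle\big)>0.$$
The closed balls $B_n$ with center $q_n$ and radius $c_n/20$ lie in $C$. They are pairwise disjoint, because $\|q_n-q_{n'}\|\ge1-\langle q_n,q_{n'}\rangle\ge\max\{c_n,c_{n'}\}$.

Let $t^{(1)},t^{(2)},\dots$ list all nonzero, finitely supported, nonnegative rational sequences, each infinitely often. Inside $B_n$, place a block with $t=t^{(n)}$, $\delta=1/n$, and $\omega=c_n/20$. For this block, take $e_1\in\Pi$ orthogonal to $q_n$, and
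$$e_2=-\frac{q_n+e_*}{\sqrt2},\qquad e_3=\frac{q_n-e_*}{\sqrt2}.$$
If $k\in\operatorname{supp}t^{(n)}$, define $T_k$ on this block as the corresponding mapping (2.7). Otherwise, let $T_k$ be the identity on the ball $Q$ and on the points $z_l$ of this block.

We verify (1.1) for $T_k$ at points $z\in B_n$ and $z'\in B_{n'}$ of different blocks. Let $v,v'$ be their displacements, and put $c=1-\langle q_n,q_{n'}\rangle$. Both $-e_2$ and $e_3$ of the $n$th block have inner product $c/\sqrt2$ with $q_n-q_{n'}$. Hence, if $v\ne0$,
$$\Big\langle\frac v{\|v\|},z-z'\Big\rangle\ge\frac c{\sqrt2}-\frac{2c_n}{20}-\frac{c_n+c_{n'}}{20}\ge\frac c2.$$
The symmetric estimate holds for $v'$. Since $\|v\|,\|v'\|\le c/10$, we have
$$2\langle v-v',z-z'\rangle\ge c\,(\|v\|+\|v'\|)\ge\|v-v'\|^2.$$
So $T_k$ is nonexpansive where it has been defined. By Lemma 1.2, it extends to a nonexpansive self-mapping of $C$.

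**Finally, we verify the assertions.** The ball $Q$ of each block lies in $F$, so $F$ has nonempty interior. Given $t$ and $\delta$, choose $n\ge1/\delta$ with $t^{(n)}=t$, and take the points $u_k$ of the $n$th block. Then
$$2d(u_k)\le2\operatorname{dist}(u_k,Q)=\rho_k(u_k)\le2d(u_k).$$
Thus $d(u_k)=\operatorname{dist}(u_k,Q)>0$ and $P_Fu_k=P_Qu_k$, which gives (i). Condition (1.4) implies (2.8) in this block, so (2.9) gives (ii).

Suppose that (1.5) also holds. Since $\rho_k(u_k)=2d(u_k)$, it gives $w_k\le\|Mu_k\|/(2d(u_k))$. Letting $\delta\to0$ in (2.1), we obtain (1.6) for finitely supported rational $t$. A general $t$ is an increasing coordinatewise limit of such sequences, and $\Phi$ is nondecreasing. Hence (1.6) holds for every bounded $t\ge0$. ∎

Together with Lemma 1.3, Theorem 2.1 determines exactly which estimates can be guaranteed.

**Corollary 2.2.** *Let $H$ and $C$ be as in Theorem 2.1, let $w_k\ge0$, and let $\Phi$ be a gauge with $\Phi(1,1,\dots)\le1$. The following statements are equivalent.*

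(a) *For every sequence of nonexpansive self-mappings of $C$ with a common fixed point, there is a nonexpansive $V:C\to C$ such that $I-V$ satisfies (1.4) and (1.5).*

(b) *For the family of Theorem 2.1, some monotone $M:C\to H$ satisfies (1.4) and (1.5).*

(c) *Inequality (1.6) holds.*

*When they hold, $V=I-\sum_kw_k(I-T_k)$ works in (a).*

*Proof.* By (1.1), (a) implies (b). By Theorem 2.1, (b) implies (c). If (c) holds, then $\sum_kw_k\le1$, and Lemma 1.3(i) gives (a). ∎

For the supremum gauge we obtain the following.

**Corollary 2.3.** *Let $H$, $C$, and $\{T_k\}$ be as in Theorem 2.1.*

(i) *If $V:C\to H$ is nonexpansive, $\|x-Vx\|\le L\rho(x)$ on $C$, and $I-V$ satisfies (1.5), then $\sum_kw_k\le L$. In particular, the weights cannot be bounded away from zero.*

(ii) *With $L=\sum_k\pi_k$, the total weight of any such $V$ is at most $(1+\eta)/(1-\eta)$ times the total weight that Lemma 1.3(ii) guarantees for $W$.*

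(iii) *Let $\Lambda_m$ be the least constant with the following property. For any nonexpansive self-mappings $S_1,\dots,S_m$ of $C$ with common fixed point set $G\ne\emptyset$, there is a nonexpansive $V:C\to C$ such that, on $C$,*
$$\|x-Vx\|^2\le\max_k\|x-S_kx\|^2\le2\Lambda_m\operatorname{dist}(x,G)\,\|x-Vx\|.$$
*Then $\Lambda_m=m$.*

*Proof.* Take $\Phi=L\sup$ and $t=(1,1,\dots)$ in (1.6). This gives (i), and (ii) follows.

In (iii), the arithmetic mean of the $S_k$ gives $\Lambda_m\le m$ by Lemma 1.3(i). Conversely, take $S_k=T_k$ for $k\le m$, and suppose that the displayed inequalities hold with a constant $\Lambda$. Since $G\supset F$, part (i) applies with $L=1$, with $w_k=1/\Lambda$ for $k\le m$, and with $w_k=0$ for $k>m$. Hence $\Lambda\ge m$. ∎

The test points in Theorem 2.1 do not depend on $M$. We can therefore also treat iterations in which the replacement changes at every step.

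**Corollary 2.4.** *Let $H$, $C$, and $\{T_k\}$ be as in Theorem 2.1. Let $\{V_n\}$ be nonexpansive self-mappings of $C$ with $\|x-V_nx\|\le L\rho(x)$ for all $x$ and $n$. For all positive integers $m$ and $N$, there are $k\le m$ and $u\in C\setminus F$ such that $\frac12(u+T_ku)=P_Fu$ and the following holds. For any $\alpha_n,\beta_n\in[0,1]$, the sequence*
$$x_1=u,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(\beta_nu+(1-\beta_n)V_nx_n\big) \tag{2.13}$$
*satisfies*
$$\|x_n-P_Fu\|\ge\Big(1-\frac{3LN}m\Big)\|u-P_Fu\|,\qquad1\le n\le N+1.$$

*Proof.* Let $t$ be the indicator of $\{1,\dots,m\}$, and let $\delta=1/2$. Apply (2.1) to $I-V_1,\dots,I-V_N$ and add the resulting inequalities. For some $k\le m$, the point $u=u_k$ satisfies
$$\sum_{n=1}^N\|u-V_nu\|\le\frac{3LN}{m}\,d(u).$$
By (2.13), $\|x_{n+1}-u\|\le\|x_n-u\|+\|u-V_nu\|$. The conclusion follows from the triangle inequality. ∎

The process (1.3) takes the form (2.13) when $B=I$, $\gamma=1$, $f\equiv u$, $A=I-T_1$, and $0<r_n<1$. In that case $V_n=W_nP_C(I-r_nA)$ and $L=1/(1-\eta)$, and the limit identified in [3] is $P_Fu$. Since $m$ is arbitrary, the iteration can remain almost at its initial error for any prescribed number of steps, although one averaged step of a single $T_k$ reaches the solution. Corollary 2.4 shows that no redesign of $W_n$ removes this effect, as long as the mappings remain nonexpansive and $L$ remains finite.

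We close with three settings in which summability is not needed. The last one shows that the restriction concerns the scale-invariant form of (1.5).

**Proposition 2.5.** *Let $\{T_k\}$ be nonexpansive self-mappings of $C$ with $F\ne\emptyset$. In each of the following cases there is a nonexpansive $V:C\to C$ with the stated bounds on $C$.*

(a) *If $H=\mathbb R$, then $|x-Vx|=\rho(x)$. So one can take $L=1$ and $w_k\equiv1$.*

(b) *If $C=H$ and each $T_k$ is a proximal mapping or is affine, then $\|x-Vx\|\le2\rho(x)$ and $\rho(x)^2\le6d(x)\|x-Vx\|$.*

(c) *If $C$ has finite diameter $D>0$, then $\|x-Vx\|\le\rho(x)$ and $\rho(x)^2\le49D\|x-Vx\|$.*

*Proof.* (a) Fix $p\in F$. Put $Vx=\inf_kT_kx$ for $x\ge p$, and $Vx=\sup_kT_kx$ for $x\le p$. Both pieces are nonexpansive and fix $p$. The numbers $x-T_kx$ are all nonnegative for $x\ge p$ and all nonpositive for $x\le p$. Hence $|x-Vx|=\rho(x)$, and $\rho\le2d$ gives the weights.

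(b) For each $k$ there is a differentiable convex function $f_k$ that vanishes on $F$ and satisfies
$$f_k\ge\tfrac12\rho_k^2,\qquad\|\nabla f_k\|\le2\rho_k.$$
If $T_k$ is affine, take $f_k=\frac12\rho_k^2$. If $T_k$ is proximal, take the Moreau envelope, normalized to have minimum zero. Its gradient $I-T_k$ is $1$-Lipschitz (see [13]), so $0\le f_k(T_kx)\le f_k(x)-\frac12\rho_k(x)^2$.

The function $g=\sup_kf_k$ is convex and lower semicontinuous, and $0\le g\le2\rho d$. Let $V$ be its proximal mapping, and put $v=Vx$. Then
$$\|x-v\|^2\le g(x)-g(v)\le2\rho(x)\|x-v\|,$$
which is the first bound. With $p=P_Fx$, we also have
$$d(x)\|x-v\|\ge\langle x-v,x-p\rangle\ge\|x-v\|^2+g(v)\ge\|x-v\|^2+\tfrac12\rho(v)^2.$$
Since $\rho(x)\le\rho(v)+2\|x-v\|$, the Cauchy–Schwarz inequality gives the second bound.

(c) For $i\ge0$, put $s_i=2^{-i}D$, and let $C_i$ be the closed convex hull of $\{x\in C:\rho(x)\le s_i\}$. Then $C=C_0\supset C_1\supset\cdots\supset F$. We first prove that
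$$\rho^2\le6Ds_i\quad\text{on }C_i, \tag{2.14}$$
which is a Hilbert space form of an estimate of Bruck [14]. Let $x=\sum_lc_lx_l$ be a convex combination of points with $\rho(x_l)\le s_i$, and put $M_k=I-T_k$. By (1.1),
$$\sum_lc_l\|M_kx-M_kx_l\|^2\le2\sum_lc_l\langle M_kx_l,x_l-x\rangle\le2Ds_i.$$
Hence $\rho_k(x)\le s_i+\sqrt{2Ds_i}\le\sqrt{6Ds_i}$, and (2.14) follows by continuity.

Let $V$ be the proximal mapping of $g=\sum_{i\ge0}s_{i+1}\operatorname{dist}(\cdot,C_i)$. Let $x\in C$ and $v=Vx$. Projection onto $C$ increases neither $g$ nor the distance to $x$, so $v\in C$. If $x\notin C_i$, then $s_i<\rho(x)$. Therefore
$$\|x-v\|^2\le g(x)-g(v)\le\|x-v\|\sum_{i:\,x\notin C_i}s_{i+1}\le\rho(x)\|x-v\|,$$
which is the first bound.

Suppose that $v\notin C_i$, and let $y=P_{C_i}v$. The sets are nested, so $\operatorname{dist}(y,C_j)\le\operatorname{dist}(v,C_j)$ for every $j$. Thus
$$s_{i+1}\|v-y\|\le g(v)-g(y)\le\langle x-v,v-y\rangle,$$
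and so $s_{i+1}\le\|x-v\|$.

If $v$ belongs to every $C_i$, then $\rho(v)=0$ by (2.14). Otherwise, let $i$ be the last index with $v\in C_i$. Then $s_i=4s_{i+2}\le4\|x-v\|$. In both cases, $\rho(v)^2\le24D\|x-v\|$. Since $\|x-v\|\le D$, we conclude that
$$\rho(x)\le\rho(v)+2\|x-v\|\le7\sqrt{D\|x-v\|}.\qquad∎$$

*Remark 2.6.* In Proposition 2.5(b), proximal mappings cannot be replaced by firmly nonexpansive ones when $\dim H\ge3$. Indeed, for the family $\frac12(I+T_k)$ obtained from Theorem 2.1, Corollary 2.3(i) gives $\sum_kw_k\le2L$. We have not decided whether summability is necessary when $\dim H=2$.
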